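\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Ee}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\begin{center}
{\large\bf On the information complexity of linear ill-posed problems\\ with adaptively chosen inner products}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many adaptively chosen linear functionals of the operator and the noisy data are needed to solve an ill-posed equation $Ax=f$ with the optimal order of accuracy. The operator has smoothness $r$ with respect to a basis of a real Hilbert space, and the solution satisfies a H\"older source condition with exponent $\mu$. For $r\ne1$, known $\mu$ and noise level $\delta$, the number has the exact order
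\[
\delta^{-\frac{1}{\mu+1}\max\{\frac1r,\,\frac{\mu}{r},\,\frac{2}{r+1}\}},
\]
for deterministic and for randomized algorithms. If $\mu<2$, this is smaller by a power than the cost of any deterministic choice of Galerkin coefficients. We also find the exact order when $\mu$ is only known to lie in a bounded interval, which in the deterministic case must stay away from zero. For $r=1$ our upper and lower bounds differ by at most a factor $\log^2(1/\delta)$.
\end{abstract}

\section{Introduction}

How much discrete information is needed to regularize an ill-posed equation without losing accuracy? R.~Plato and G.~Vainikko \cite{PV} gave sufficient dimensions for rectangular projection methods. S.~V.~Pereverzev \cite{P} showed that many of the Galerkin coefficients $(Ae_i,e_j)$ can be omitted if the rectangle is replaced by a hyperbolic cross, and the optimal choice of such coefficients was then studied in \cite{PS,S}. For solutions of unknown smoothness $\mu$, the cross can be enlarged during the computation. This was done for Tikhonov regularization in \cite{MPRS}, for the $1$-method in \cite{SV}, and for general semiiterative methods by W.~Erb and E.~V.~Semenova \cite{ES}. For operators of smoothness $r$ and noise level $\delta$, these three schemes use
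\begin{equation}\label{old}
O\Big(\delta^{-\frac{\mu+2}{r(\mu+1)}}\log^{1+\frac1r}(1/\delta)\Big)
\end{equation}
inner products.

In all these works the inner products are formed with elements of a fixed basis. An iterative method, however, only needs the action of the operator on its own iterates. It is therefore natural to adapt the elements $u,v$ in $(Au,v)$ as well as the discretization level. More generally, one may ask for the least number of arbitrary linear functionals of $A$ and the data that permits order optimal accuracy. This number is the information complexity of the problem. It has been studied for a completely known operator, where only functionals of the data are counted (see \cite{MH}). Here, as in \cite{ES}, information on the operator has to be paid for too.

The present article answers this question for the class of problems considered in \cite{ES}. Suppose that an algorithm has to be order optimal for every smoothness in an interval $[a,b]$ with $0<a\le b$, and let $r\neq1$. We show that its least possible cost on problems of smoothness $\mu\in[a,b]$ has the exact order
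\begin{align}
&\delta^{-\frac{2}{(r+1)(\mu+1)}}+\delta^{-\frac{1}{r(a+1)}}+\delta^{-\frac{b}{r(b+1)}}
&&\text{for deterministic algorithms,}\label{det}\\
&\delta^{-\frac{2}{(r+1)(\mu+1)}}+\delta^{-\frac{1}{r(\mu+1)}}+\delta^{-\frac{b}{r(b+1)}}
&&\text{for randomized algorithms.}\label{ran}
\end{align}
In each case one algorithm attains the bound for all $\mu$, and it uses only inner products. Known smoothness is the case $a=b=\mu$. For the interval $(0,b]$ treated in \cite{ES}, the order \eqref{ran} is still exact, and \eqref{det} with $a=0$ is an upper bound whose exponent cannot be improved. For $r=1$ our upper bounds carry an extra factor $\log^2(1/\delta)$ in the first term. In every case the exponent is strictly smaller than that in \eqref{old}. We count information only, and not arithmetic operations.

The upper bounds come from an iteration that works on all discretization levels at once. A small block of the matrix is computed completely, and each finer level is applied to vectors at its own rate. The lower bounds rest on the subharmonicity of the logarithm of a Gram determinant.

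Sections \ref{sec-iter} and \ref{sec-disc} describe the iteration and the discretization. Section \ref{sec-main} contains the adaptive scheme (Algorithm \ref{alg}), its order optimality (Theorem \ref{thm-err}) and its cost (Theorem \ref{thm-cost}). The matching lower bounds (Theorem \ref{thm-low}) are proved in Section \ref{sec-low}. The last section compares the results with Galerkin information.

\subsection{Preliminaries}

Let $X$ be a real Hilbert space with orthonormal basis $\{e_j\}_{j\ge1}$, and let $P_n$ be the orthoprojector onto the span of $e_1,\dots,e_n$. For $r>0$, the class ${\cal H}^r$ consists of the linear operators on $X$ with
\[
\|A\|\le1,\qquad \|(I-P_n)A\|\le n^{-r},\qquad \|A(I-P_n)\|\le n^{-r}\qquad(n\ge1).
\]
A \emph{problem of smoothness} $\mu>0$ is a triple $(A,x^\dag,f_\delta)$ with
\[
A\in{\cal H}^r,\qquad x^\dag\in M_\mu(A)=\{|A|^\mu v:\|v\|\le1\},\qquad \|Ax^\dag-f_\delta\|\le\delta,
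\]
where $|A|=(A^*A)^{1/2}$ and $\delta\in(0,1)$ is known. A known source radius $\rho$ is reduced to this case by replacing $\delta$ with $\delta/\rho$. Note that $M_b(A)\subset M_\mu(A)$ for $\mu\le b$.

An \emph{algorithm} evaluates linear functionals of the pair $(A,f_\delta)$ one after another and then returns some $\hat x\in X$. The next functional, the decision to stop and the output are measurable functions of the values obtained so far. In a randomized algorithm they may also depend on independent random numbers. We take these rules to be defined for all sequences of values. By $\cost_\mu$ we denote the supremum, over all problems of smoothness $\mu$, of the expected number of functionals.

Let $0\le a\le b<\infty$ and $b>0$. An algorithm is \emph{order optimal on $[a,b]$ with constant $C$} if
\begin{equation}\label{opt}
\big(\Ee\|x^\dag-\hat x\|^2\big)^{1/2}\le C\delta^{\frac{\mu}{\mu+1}}
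\end{equation}
for every positive $\mu\in[a,b]$ and every problem of smoothness $\mu$. It knows $r,a,b,\delta$, but not $\mu$. Up to the end of Section \ref{sec-main}, the symbol $\lesssim$ denotes an inequality with a constant that depends only on $r$ and $b$.

\section{Properties of a multirate iteration}\label{sec-iter}

In a finite-dimensional real Hilbert space we consider the equation
\begin{equation}\label{skew}
\Big(t+T_0+\sum_{j\in{\cal J}}T_j\Big)z^*=g.
\end{equation}
Here $t>0$, the set ${\cal J}$ is finite, all the operators $T_0,T_j$ are skew-adjoint, and $\|T_j\|\le\lambda_j$ with $\lambda_j>0$ for $j\in{\cal J}$. The operator $T_0$ is known, while the others can only be applied to vectors.

Choose $N_j\in\{1,2,4,\dots\}$ and put $N=\max_jN_j$. For each $j$, divide the steps $1,\dots,N$ into $N_j$ consecutive blocks of equal length, called $j$-blocks. A \emph{sweep} with starting point $z^{\rm in}$ first sets $u_j=z^{\rm in}$ for all $j$. In step $s=1,\dots,N$ it computes $z^{s}$ from
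\begin{equation}\label{step}
\Big(t+T_0+\sum_j\lambda_j\Big)z^{s}=g+\sum_j(\lambda_j-T_j)u_j .
\end{equation}
Whenever a $j$-block ends, it forms the mean $\bar z$ of the $z^s$ over this block and replaces $u_j$ by
\begin{equation}\label{anchor}
u_j^+=\bar z-\lambda_j^{-1}T_j(\bar z-u_j).
\end{equation}
The result is $z^{\rm out}=N^{-1}\sum_s z^s$. Since $u_j$ is constant on each $j$-block, a sweep applies $T_j$ at most $2N_j$ times.

\begin{lemma}\label{lem-sweep}
If $\sum_j\lambda_j/N_j\le t/2$, then $\|z^{\rm out}-z^*\|\le\frac12\|z^{\rm in}-z^*\|$.
\end{lemma}

{\bf Proof.}
Subtracting $z^*$ from all $z^s$ and $u_j$ leaves \eqref{anchor} unchanged and removes $g$ from \eqref{step}. So we may assume $g=z^*=0$. The inner product of \eqref{step} with $z^s$ gives
\begin{equation}\label{energy}
t\|z^s\|^2+\sum_j\big(\lambda_j(z^s-u_j)+T_ju_j,\,z^s\big)=0.
\end{equation}
By convexity of the squared norm, and since $(T_j\bar z,\bar z)=0$, the mean of the $j$-th summand over a $j$-block is at least
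\begin{align*}
\big(\lambda_j(\bar z-u_j)+T_ju_j,\bar z\big)&=\lambda_j(u_j^+-u_j,\bar z)\\
&=\frac{\lambda_j}2\big(\|u_j^+\|^2-\|u_j\|^2+\|\bar z-u_j\|^2-\|\bar z-u_j^+\|^2\big).
\end{align*}
By \eqref{anchor} we have $\|\bar z-u_j^+\|\le\|\bar z-u_j\|$. The other two terms telescope over the $N_j$ blocks. Averaging \eqref{energy} over all steps therefore yields
\[
t\|z^{\rm out}\|^2\le\frac tN\sum_s\|z^s\|^2\le\sum_j\frac{\lambda_j}{2N_j}\|z^{\rm in}\|^2\le\frac t4\|z^{\rm in}\|^2 .
\]
\qed

\medskip
The correction \eqref{anchor} is the one in Tseng's forward-backward-forward method \cite{T}. Evaluating the parts of a problem at different rates is the idea of Lan's gradient sliding \cite{L}, and Zhang and Jaillet \cite{ZJ} combine many rates by means of averages and a mixture of proximal terms. What we need is the additive condition in Lemma \ref{lem-sweep}: no constant factor is lost when a further level is added.

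\section{Discretization and extrapolation schemes}\label{sec-disc}

We work in $X\times X$, where $P_n$ acts on both components. Put
\[
S(x,y)=(-A^*y,Ax),\qquad S_n=P_nSP_n,\qquad z^\dag=(x^\dag,0),\qquad g=Sz^\dag,\qquad g_\delta=(0,f_\delta).
\]
The operator $S$ is skew-adjoint, $\|S\|\le1$, and $\|S(I-P_n)\|=\|(I-P_n)S\|\le n^{-r}$. For a problem of smoothness $\mu$ we have $z^\dag=|S|^\mu v$ with $\|v\|\le1$. Functions of $S$ are defined in the complexification, where its spectrum lies on the imaginary axis. For $t>0$ let
\[
z(t)=(t+S)^{-1}g,\qquad z_n^\delta(t)=(t+S_n)^{-1}P_ng_\delta .
\]
Both inverses have norm at most $1/t$. The first component of $z(t)$ is the Tikhonov approximation with parameter $t^2$.

\begin{lemma}\label{lem-trunc}
For a problem of smoothness $\mu$ we have $\|(I-P_n)z(t)\|\le n^{-r\min\{\mu,1\}}$. If $n^{-r}\le t$, then
\[
\|z_n^\delta(t)-z(t)\|\le2n^{-r\min\{\mu,1\}}+\delta/t .
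\]
\end{lemma}

{\bf Proof.}
We have $z(t)=|S|^\mu(t+S)^{-1}Sv$ and $\|(t+S)^{-1}S\|\le1$. Moreover, $\||S|^\mu(I-P_n)\|\le n^{-r\min\{\mu,1\}}$. For $\mu\ge1$ this follows from $\|S\|\le1$, and for $\mu<1$ from $\||S|^\mu u\|\le\|Su\|^\mu\|u\|^{1-\mu}$. Taking adjoints gives the first claim. The second follows from the first and the identity
\[
z_n^\delta(t)-P_nz(t)=(t+S_n)^{-1}P_n\big(g_\delta-g+S(I-P_n)z(t)\big).
\]
\qed

\medskip
The cost of approximating $z_n^\delta(t)$ is described by the function
\begin{equation}\label{W}
W(t)=\begin{cases}t^{-1/r}+t^{-2/(r+1)},&r\ne1,\\ t^{-1}\log_2^2(2/t),&r=1,\end{cases}\qquad 0<t\le1.
\end{equation}
It is decreasing and satisfies $W(t)\ge t^{-1/r}$. The ratio $W(t/2)/W(t)$ lies between two constants that are larger than $1$ and depend only on $r$.

\begin{lemma}\label{lem-cost}
Let $A\in{\cal H}^r$, $0<t\le1$, and let $n$ be a power of two with $n^{-r}\le t$. There is a sweep that reduces the distance of any starting point in the range of $P_n$ from $z_n^\delta(t)$ by at least one half. It uses $\lesssim n+W(t)$ inner products of the forms $(Au,v)$ and $(f_\delta,v)$.
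\end{lemma}

{\bf Proof.}
Let $j_0\le j_1$ be the least integers with $2^{j_0}\ge t^{-1/(r+1)}$ and $2^{j_1}\ge t^{-1/r}$. Then $2^{j_1}\le n$, and $S_n$ is the sum of the skew-adjoint operators
\[
T_0=S_{2^{j_0}},\qquad T_j=S_{2^j}-S_{2^{j-1}}\quad(j_0<j\le j_1),\qquad T_{j_1+1}=S_n-S_{2^{j_1}} .
\]
For $m'\ge m$ we have $\|S_{m'}-S_m\|\le\|S-S_m\|\le2m^{-r}$. Thus we can take $\lambda_j=2^{1-r(j-1)}$, and $\lambda_{j_1+1}\le2t$. Put
\[
\sigma=\sum_{j_0<j\le j_1}(2^j\lambda_j)^{1/2}.
\]
Let $N_{j_1+1}=8$. For $j_0<j\le j_1$ let $N_j$ be the least element of $\{1,2,4,\dots\}$ with $N_j\ge4\sigma t^{-1}(2^{-j}\lambda_j)^{1/2}$. Then $\sum_j\lambda_j/N_j\le t/4+t/4$, so Lemma \ref{lem-sweep} applies.

The right-hand side takes $n$ inner products, and the matrix of $T_0$ takes $4^{j_0}\le4t^{-2/(r+1)}$. The vector $S_m(x,y)$ is determined by the $2m$ numbers
\[
(AP_mx,e_l),\qquad (Ae_l,P_my),\qquad 1\le l\le m.
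\]
Hence all applications of the remaining operators cost
\[
\lesssim n+\sum_{j_0<j\le j_1}2^jN_j\lesssim n+\sigma^2/t .
\]
The terms of $\sigma$ are a constant multiple of $2^{j(1-r)/2}$. For $r>1$ this gives $\sigma^2/t\lesssim2^{j_0(1-r)}/t\le t^{-2/(r+1)}$. For $r<1$ it gives $\sigma^2/t\lesssim2^{j_1(1-r)}/t\lesssim t^{-1/r}$. For $r=1$ it gives $\sigma^2/t\lesssim j_1^2/t\le W(t)$. \qed

\medskip
To avoid a logarithmic number of sweeps we need accurate starting points, and we obtain them by extrapolation in $t$. Let $p=\lceil b\rceil+1$ and $t_i=2^{-i}$ for $i\in\mathbb Z$. In this section and the next, sums, products and maxima over $l$ run from $0$ to $p-1$. Let $\ell_l$ be the Lagrange basis polynomials for the nodes $2^l$, and put
\[
\alpha_l=\ell_l(0),\qquad\beta_l=\ell_l(1/2),\qquad\pi_i(\zeta)=\prod_l\frac{t_{i-l}}{t_{i-l}+\zeta}.
\]

\begin{lemma}\label{lem-extra}
For imaginary $\zeta$ and integers $j\ge i$ we have
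\begin{gather}
\sum_l\frac{\alpha_l}{t_{i-l}+\zeta}=\frac{1-\pi_i(\zeta)}{\zeta},\qquad
\sum_l\frac{\alpha_lt_{i-l}}{t_{i-l}+\zeta}=\pi_i(\zeta),\label{ident}\\
\Big|\frac{\pi_i(\zeta)-\pi_j(\zeta)}{\zeta}\Big|\le\frac2{t_j}|\pi_i(\zeta)|,\label{ratio}
\end{gather}
where the quotients are extended continuously to $\zeta=0$. For a problem of smoothness $\mu\le b$, each of the three vectors
\[
z^\dag-\sum_l\alpha_lz(t_{i-l}),\qquad z(t_i)-\sum_l\beta_lz(t_{i-1-l}),\qquad \frac1{t_i}\sum_l\alpha_lt_{i-l}z(t_{i-l})
\]
has norm at most $2^{p^2}t_i^\mu$.
\end{lemma}

{\bf Proof.}
We start from
\begin{equation}\label{interp}
1-(\tau+\zeta)\sum_l\frac{\ell_l(\tau/t_i)}{t_{i-l}+\zeta}=\prod_l\frac{t_{i-l}-\tau}{t_{i-l}+\zeta}.
\end{equation}
Indeed, both sides are polynomials in $\tau$ of degree at most $p$ that vanish at the $p$ points $t_{i-l}$ and equal $1$ at $-\zeta$. Setting $\tau=0$ and using $\sum_l\alpha_l=1$, we get \eqref{ident}.

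The quotient $\pi_j/\pi_i$ is the product of the numbers $q_l=(1+\zeta/t_{i-l})/(1+\zeta/t_{j-l})$. They satisfy $|q_l|\le1$ and $|1-q_l|\le|\zeta|/t_{j-l}$. Hence $|1-\prod_lq_l|\le2|\zeta|/t_j$, which is \eqref{ratio}.

Each factor of $\pi_i$ has modulus at most $\min\{1,2^{p-1}t_i/|\zeta|\}$. Therefore
\begin{equation}\label{qual}
|\zeta|^\nu|\pi_i(\zeta)|\le(2^{p-1}t_i)^\nu\qquad(0\le\nu\le p).
\end{equation}
By \eqref{ident}, the first and third vectors are $\pi_i(S)z^\dag$ and $t_i^{-1}S\pi_i(S)z^\dag$. By \eqref{interp}, with $i-1$ in place of $i$ and $\tau=t_i$, the second is $\chi(S)z^\dag$ for a function with $|\chi|\le|\pi_{i-1}|$. Now apply \eqref{qual} with $\nu=\mu$ and $\nu=\mu+1$. \qed

\medskip
Estimates of the type in Lemma \ref{lem-trunc} go back to \cite{PV}. Extrapolation is a known way to raise the qualification of the Tikhonov and Lavrentiev methods, see \cite{HPR}. Here it also supplies the starting points and the discrepancy.

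\section{Regularization with adaptively chosen inner products}\label{sec-main}

\subsection{The algorithm and its stopping rule}

Let $i_{\max}$ be the least integer with $t_{i_{\max}}^{a+1}\le\delta$. For $1\le i\le i_{\max}$, the discretization level $n_i$ is the least power of two with
\begin{equation}\label{ni}
n_i^{-r}\le\min\{t_i,\ t_i^b+\delta/t_i\}.
\end{equation}
Put $\bar n=\max_in_i$ and $\hat n=\delta^{-\frac b{r(b+1)}}$. Since $t^b+\delta/t\ge\delta^{b/(b+1)}$ for all $t>0$, we have
\begin{equation}\label{nbar}
n_i\le2\max\{t_i^{-1/r},\hat n\},\qquad\bar n\lesssim\delta^{-\frac1{r(a+1)}}+\hat n .
\end{equation}
At stage $i$ the algorithm computes an approximation $z_i$ of $z_i^*=z_{n_i}^\delta(t_i)$. Its stopping rule needs an estimate $\omega_i$ of the norm of the neglected residual
\[
w_i=(P_{\bar n}-P_{n_i})(g_\delta-Sz_i).
\]

In the \emph{deterministic version} we compute $\omega_i=\|w_i\|$ from at most $3\bar n$ inner products, and we put $n_*=\bar n$.

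In the \emph{randomized version} we put $n_*=\hat n$ and
\[
\omega_i^2=\frac1m\sum_{s=1}^m(w_i,\xi_s)^2,\qquad m=\big\lceil4\ln(2i_{\max}\delta^{-2-1/r})\big\rceil,
\]
with independent standard Gaussian vectors $\xi_s$ in the range of $P_{\bar n}-P_{n_i}$. This takes $3m\lesssim\hat n$ inner products. By Chernoff's bound, a $\chi^2_m$ variable lies outside $[m/4,4m]$ with probability at most $2e^{-m/4}$. So the event
\begin{equation}\label{event}
\tfrac12\|w_i\|\le\omega_i\le2\|w_i\|\quad\text{for all computed }\omega_i
\end{equation}
has probability at least $1-\delta^{2+1/r}$. In the deterministic version it always holds.

In both versions, $i_0$ is the least $i\ge1$ with $W(t_i)\ge n_*$. Finally, let
\[
\Lambda=\max\Big\{\sum_l|\alpha_l|,\sum_l|\beta_l|\Big\}\ge1,\qquad C_0=8\Lambda2^{p^2}.
\]
Algorithm \ref{alg} ends the computation by a form of Morozov's discrepancy principle \cite{M}. The test is postponed until it costs no more than a sweep, so the algorithm may pass the best regularization parameter. For this reason the output is selected by the balancing principle \cite{PSch}, which needs no further information.

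\begin{algorithm}[ht]
\caption{Multirate regularization for unknown smoothness in $[a,b]$}\label{alg}
\begin{algorithmic}
\STATE set $z_i=0$ for $i\le0$.
\FOR{$i=1,\dots,i_{\max}$}
\STATE starting from $P_{n_i}\sum_l\beta_lz_{i-1-l}$, do $\lceil\log_2C_0\rceil$ sweeps of Lemma \ref{lem-cost} with $t=t_i$, $n=n_i$.
\STATE if $i\ge i_0$, continue until the last sweep has moved the iterate by at most $\delta/t_i$.
\STATE call the result $z_i$, and compute $\omega_i$ if $i\ge i_0$.
\STATE set $y_i=\sum_l\alpha_lz_{i-l}$ and $d_i=\sum_l\alpha_lt_{i-l}z_{i-l}$.
\STATE leave the loop if $i\ge i_0+p-1$ and
\begin{equation}\label{test}
\|d_i\|+\max_l\omega_{i-l}\le6C_0\delta .
\end{equation}
\ENDFOR
\STATE let $J$ be the last stage carried out, and let $K\in\{1,\dots,J\}$ be the least index with
\begin{equation}\label{bal}
\|y_K-y_j\|\le4C_0\delta/t_j\quad\text{for all }K\le j\le J .
\end{equation}
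\RETURN the first component $\hat x$ of $y_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Order optimality and cost}

We fix a problem of smoothness $\mu\in[a,b]$, $\mu>0$, and put
\[
\varepsilon_i=t_i^\mu+\delta/t_i,\qquad i_*=\min\{i:t_i^{\mu+1}\le\delta\}.
\]
Then $1\le i_*\le i_{\max}$, and
\begin{equation}\label{istar}
\varepsilon_i\le2\delta/t_i\quad(i\ge i_*),\qquad \delta/t_{i_*}\le2\delta^{\frac\mu{\mu+1}} .
\end{equation}
For $0\le s\le p$ we also have
\begin{equation}\label{shift}
\varepsilon_{i-s}\le2^{p^2}\varepsilon_i,\qquad t_{i-s}\varepsilon_{i-s}\le2^{p^2}t_i\varepsilon_i .
\end{equation}
The vectors $z_i$ do not depend on the random numbers, so the next lemma holds for every run.

\begin{lemma}\label{lem-stage}
For $1\le i\le J$ we have
\[
\|z_i-z(t_i)\|\le4\varepsilon_i,\quad\|y_i-z^\dag\|\le C_0\varepsilon_i,\quad\|d_i\|\le C_0t_i\varepsilon_i,\quad\|w_i\|\le6t_i\varepsilon_i .
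\]
If $i\ge i_0$, then $\|z_i-z_i^*\|\le\delta/t_i$, and stage $i$ takes $\lesssim1+\max\{i_*-i,0\}$ sweeps.
\end{lemma}

{\bf Proof.}
By \eqref{ni} we have $n_i^{-r\min\{\mu,1\}}\le\varepsilon_i$; use the first entry of the minimum if $\mu\le1$ and the second if $\mu>1$. Lemma \ref{lem-trunc} thus gives, for $1\le i\le i_{\max}$,
\begin{equation}\label{tr}
\|(I-P_{n_i})z(t_i)\|\le\varepsilon_i,\qquad\|z_n^\delta(t_i)-z(t_i)\|\le3\varepsilon_i\quad(n\ge n_i).
\end{equation}

We prove the first estimate by induction. It holds for $i\le0$, since then $\|z(t_i)\|\le1\le\varepsilon_i$. Suppose it holds below $i$. Projection by $P_{n_i}$ does not increase the distance from $z_i^*$. So by Lemma \ref{lem-extra}, \eqref{shift} and \eqref{tr}, the starting point of stage $i$ is within
\[
(4\Lambda2^{p^2}+2^{p^2}+3)\varepsilon_i\le C_0\varepsilon_i
\]
of $z_i^*$. The sweeps reduce this to at most $\varepsilon_i$, and \eqref{tr} completes the induction.

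The estimates for $y_i$ and $d_i$ now follow from Lemma \ref{lem-extra} and \eqref{shift}, since $(4\Lambda+1)2^{p^2}\le C_0$. From $g=(t_i+S)z(t_i)$ we get
\[
w_i=(P_{\bar n}-P_{n_i})\big(g_\delta-g+t_iz(t_i)+S(z(t_i)-z_i)\big).
\]
Hence $\|w_i\|\le\delta+t_i\varepsilon_i+4n_i^{-r}\varepsilon_i\le6t_i\varepsilon_i$.

A sweep at least halves the error, so $\|z^{\rm out}-z_i^*\|\le\|z^{\rm out}-z^{\rm in}\|$. This gives $\|z_i-z_i^*\|\le\delta/t_i$ for $i\ge i_0$. The $s$-th sweep moves the iterate by at most $3\cdot2^{-s}C_0\varepsilon_i$. Since $t_i\varepsilon_i/\delta\le1+2^{p\max\{i_*-i,0\}}$, the bound on the number of sweeps follows. \qed

\begin{lemma}\label{lem-stop}
Assume \eqref{event}. Then $J\le\max\{i_0+p-1,i_*\}$. If $J<i_*$, then $\|y_J-z^\dag\|\lesssim\delta/t_{i_*}$.
\end{lemma}

{\bf Proof.}
By Lemma \ref{lem-stage} and \eqref{shift}, the left-hand side of \eqref{test} is at most $(C_0+12\cdot2^{p^2})t_i\varepsilon_i\le3C_0t_i\varepsilon_i$. For $i\ge i_*$ this is at most $6C_0\delta$, which proves the first claim.

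Now let $J<i_*$. Then $J<i_{\max}$, so $J\ge i_0+p-1$ and \eqref{test} holds at $J$. We compare with the exact solutions on the level $\bar n$, which the algorithm does not compute. For $j=J-l$ we have
\[
(t_j+S_{\bar n})\big(z^\delta_{\bar n}(t_j)-z_j^*\big)=(P_{\bar n}-P_{n_j})(g_\delta-Sz_j^*).
\]
The right-hand side has norm at most $\|w_j\|+n_j^{-r}\|z_j-z_j^*\|\le(12C_0+1)\delta$. Therefore $\|z^\delta_{\bar n}(t_j)-z_j\|\lesssim\delta/t_j$. Put $\bar y_i=\sum_l\alpha_lz^\delta_{\bar n}(t_{i-l})$. Using \eqref{ident} and \eqref{test}, we obtain
\[
\|\bar y_J-y_J\|\lesssim\delta/t_J,\qquad
\|\pi_J(S_{\bar n})P_{\bar n}g_\delta\|=\Big\|\sum_l\alpha_lt_{J-l}z^\delta_{\bar n}(t_{J-l})\Big\|\lesssim\delta .
\]
By \eqref{ident}, the difference $\bar y_{i_*}-\bar y_J$ is the function $(\pi_J-\pi_{i_*})/\zeta$ of $S_{\bar n}$ applied to $P_{\bar n}g_\delta$. So \eqref{ratio} gives
\[
\|\bar y_{i_*}-\bar y_J\|\le\frac2{t_{i_*}}\|\pi_J(S_{\bar n})P_{\bar n}g_\delta\|\lesssim\delta/t_{i_*}.
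\]
Finally, all indices $i_*-l$ lie between $1$ and $i_{\max}$. Hence \eqref{tr}, \eqref{shift} and Lemma \ref{lem-extra} give $\|\bar y_{i_*}-z^\dag\|\le C_0\varepsilon_{i_*}\le2C_0\delta/t_{i_*}$. The triangle inequality finishes the proof. \qed

\begin{theorem}\label{thm-err}
Let $r>0$, $0\le a\le b<\infty$, $b>0$ and $0<\delta<1$. Both versions of Algorithm \ref{alg} are order optimal on $[a,b]$, with a constant that depends only on $r$ and $b$.
\end{theorem}

{\bf Proof.}
Assume \eqref{event} and put $j_*=\min\{J,i_*\}$. By Lemmas \ref{lem-stage} and \ref{lem-stop} we have $\|y_{j_*}-z^\dag\|\lesssim\delta/t_{i_*}$. If $i_*\le j\le J$, then
\[
\|y_{i_*}-y_j\|\le C_0(\varepsilon_{i_*}+\varepsilon_j)\le4C_0\delta/t_j .
\]
Thus $K\le j_*$ in all cases, and \eqref{bal} gives $\|y_K-y_{j_*}\|\le4C_0\delta/t_{i_*}$. With \eqref{istar} we conclude that $\|\hat x-x^\dag\|\lesssim\delta^{\mu/(\mu+1)}$.

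If \eqref{event} fails, the error is still at most $C_0\varepsilon_K\le3C_0$, because $t_{i_{\max}}\ge\delta/2$. This case adds at most $9C_0^2\delta^2$ to the mean square error. \qed

\begin{theorem}\label{thm-cost}
Under the assumptions of Theorem \ref{thm-err}, for every positive $\mu\in[a,b]$ the randomized version of Algorithm \ref{alg} satisfies
\[
\cost_\mu\lesssim W\big(\delta^{\frac1{\mu+1}}\big)+\delta^{-\frac b{r(b+1)}},
\]
with $W$ from \eqref{W}. The deterministic version satisfies the same bound with the additional term $\delta^{-\frac1{r(a+1)}}$. For $r\ne1$ these bounds have the orders \eqref{ran} and \eqref{det}.
\end{theorem}

{\bf Proof.}
By the choice of $i_0$ we have $W(t_{i_0})\lesssim n_*$. Splitting at $t_i=\delta^{1/(b+1)}$ into two geometric series gives
\[
\sum_{i\ge1}(t_i^b+\delta/t_i)^{-1/r}\le\sum_{i\ge1}\min\{t_i^{-b/r},(t_i/\delta)^{1/r}\}\lesssim\hat n .
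\]
Each stage $i<i_0$ has a bounded number of sweeps. By Lemma \ref{lem-cost} and \eqref{ni}, these stages together cost $\lesssim\hat n+n_*$.

For $i\ge i_0$ we have $W(t_i)\ge n_*$. So in both versions a sweep, as well as the computation of $\omega_i$, costs $\lesssim W(t_i)$; see \eqref{nbar}. Let $J'=\max\{J,i_*\}$. By Lemma \ref{lem-stage} and the geometric growth of $W(t_i)$, these stages cost
\[
\lesssim\sum_{1\le i\le J'}(1+J'-i)W(t_i)\lesssim W(t_{J'}).
\]
On the event \eqref{event}, Lemma \ref{lem-stop} gives $W(t_{J'})\lesssim n_*+W(\delta^{1/(\mu+1)})$. Outside this event we still have $W(t_{J'})\le W(\delta/2)\lesssim\delta^{-2-1/r}$, which adds only a constant to the expectation. It remains to insert the value of $n_*$ and use \eqref{nbar}. \qed

\section{Lower bounds for arbitrary linear information}\label{sec-low}

\subsection{An auxiliary bound for linear systems}

We need to know that a finite linear system cannot be solved from few functionals. Rabin \cite{R} proved a bound of this kind for exact solution by scalar products. For approximate solution, the bounds in \cite{NY,TW,BHSW,DEM} count whole matrix-vector products, so they do not cover our model, and we give a direct proof. As in \cite{BHSW}, we use that the unobserved part of a Gaussian matrix remains Gaussian.

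A standard complex Gaussian matrix has independent entries whose real and imaginary parts are independent $N(0,\frac12)$ variables. We write $\|\cdot\|_F$ for the Frobenius norm. Let $1\le L\le k$, and let $H$ be such a matrix of size $k\times(k+L)$. Let $\Pi$ be the orthoprojector onto its kernel, which almost surely has dimension $L$. Put
\[
\Theta=\tr(HH^*)^{-1},\qquad R_\eta=\eta^2(H^*H+\eta^2)^{-1}\quad(\eta>0).
\]
We shall use the standard facts
\begin{equation}\label{facts}
\Ee\|H\|\le4\sqrt k,\qquad\Ee\Theta=\frac kL,\qquad\Ee\Big(\frac{L\Theta}k\Big)^{3/2}\le2,\qquad\Ee\ln\det HH^*\ge k\ln k-k .
\end{equation}
The first follows from the bound $\sqrt m+\sqrt n$ for the expected norm of a real standard Gaussian $m\times n$ matrix \cite{DS}. For the others, let $\Gamma_j$ be a gamma variable of shape $j$ and scale $1$. Each diagonal entry of $(HH^*)^{-1}$ is the inverse squared distance of a row from the span of the other rows, so it has the law of $1/\Gamma_{L+1}$. The variable $L/\Gamma_{L+1}$ has mean $1$. Its moment of order $3/2$ is $\sqrt\pi$ for $L=1$, and its second moment is $L/(L-1)\le2$ for $L\ge2$. With convexity this gives the second and third facts. By Gram--Schmidt, $\det HH^*$ is a product of variables $\Gamma_{L+1},\dots,\Gamma_{L+k}$. Since $\Ee\ln\Gamma_j\ge-\ln\Ee\Gamma_j^{-1}=\ln(j-1)$, the last expectation is at least $\ln k!\ge k\ln k-k$.

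\begin{lemma}\label{lem-kernel}
Suppose that a randomized algorithm evaluates at most $q$ adaptively chosen complex-linear functionals of $H$ and returns an orthoprojector $Q$ on $\Cc^{k+L}$ of rank at most $d$. If $q+kd\le k^2/12$, then
\[
\Ee\big[\Theta\,\|(I-Q)\Pi\|_F^2\big]\ge k/4 .
\]
\end{lemma}

{\bf Proof.}
We may fix the random numbers of the algorithm. After it has found $Q$, let it also evaluate $HQ$, which takes at most $kd$ functionals. We omit dependent functionals, orthonormalize the others in their order of appearance, and add further ones if necessary. The algorithm then observes the coefficients of $H$ along exactly $q'=\lfloor k^2/12\rfloor$ adaptively chosen orthonormal matrices. Let $V$ be the orthogonal complement of these matrices. Every $Y\in V$ satisfies $YQ=0$.

Write $H=M+Z$ with $Z\in V$ and $M\perp V$. By unitary invariance and induction over the functionals, the observed coefficients are independent standard complex Gaussians, and conditionally on them $Z$ is standard Gaussian in $V$. In particular, $\Ee\|M\|_F^2=q'$.

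Consider the smooth function $\phi(H)=\ln\det F$, where $F=HH^*+\eta^2$. Its first and second derivatives are bounded. Since $I-H^*F^{-1}H=R_\eta$, differentiation in a complex variable $w$ gives
\begin{equation}\label{levi}
\partial_w\partial_{\bar w}\phi(H+wY)\big|_{w=0}=\tr(F^{-1}YR_\eta Y^*)=\|F^{-1/2}YR_\eta^{1/2}\|_F^2\ge0 .
\end{equation}
Thus $w\mapsto\phi(M+wZ)$ is subharmonic, and its mean over the circle $|w|=e^s$ is convex in $s$. Multiplication by a complex number of modulus one preserves the conditional law of $Z$. It follows that
\[
h(s)=\Ee\,\phi(M+e^sZ)
\]
is convex.

By \eqref{facts} we have $h(0)\ge k\ln k-k$. On the other hand,
\[
\Ee\|M+e^{-2}Z\|_F^2\le\big(\tfrac1{12}+2e^{-4}\big)k^2<0.12\,k^2 .
\]
For $\eta^2\le k/100$, the arithmetic-geometric mean inequality and Jensen's inequality give
\[
h(-2)\le k\ln(\eta^2+0.12\,k)\le k\ln k-2k .
\]
Convexity now yields $h'(0)\ge k/2$.

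Let $(Y_\nu)$ be an orthonormal basis of $V$. We integrate by parts in the conditional Gaussian law of $Z$. Each real coordinate has variance $\frac12$, and the Laplacian in $w$ is $4\partial_w\partial_{\bar w}$. So by \eqref{levi},
\[
h'(0)=2\,\Ee\sum_\nu\tr(F^{-1}Y_\nu R_\eta Y_\nu^*).
\]
The sum is the trace over $V$ of a nonnegative quadratic form. It is at most the trace over the larger space $\{Y:YQ=0\}$, which equals $\tr F^{-1}\cdot\tr((I-Q)R_\eta)$. Hence
\[
\Ee\big[\tr F^{-1}\cdot\tr((I-Q)R_\eta)\big]\ge k/4 .
\]
The integrand is bounded by the integrable variable $(k+L)\Theta$. As $\eta\to0$ it tends to $\Theta\tr((I-Q)\Pi)=\Theta\|(I-Q)\Pi\|_F^2$. \qed

\begin{lemma}\label{lem-system}
There are absolute constants $\epsilon_0,c_0,\kappa_0>0$ with the following property. Let $\kappa_0\le\kappa\le n$. Suppose that a randomized algorithm is given $Bx$, evaluates linear functionals of $B$ adaptively, and achieves $\Ee\|\hat x-x\|^2\le\epsilon_0^2$ for all real $n\times n$ matrices $B$ and vectors $x$ with
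\[
\|B\|\le1,\qquad\|B^{-1}\|\le\kappa,\qquad\|x\|\le1 .
\]
Then on some such input its expected number of functionals is at least $c_0n\kappa$.
\end{lemma}

{\bf Proof.}
Let $\gamma=10^{-4}$, $\epsilon_0=\gamma^2$ and $\kappa_0=96/\gamma^2$. Put
\[
s=\lfloor\gamma^2\kappa/2\rfloor\ge48,\qquad L=\big\lfloor\sqrt{n/(12s)}\big\rfloor\ge1,\qquad k=sL,\qquad\eta=\gamma L/\sqrt k .
\]
Then $12kL\le n$ and $k^2\ge sn/48\ge\gamma^2n\kappa/192$. We assume that the expected number of functionals never exceeds $\gamma k^2/24$ and derive a contradiction to Lemma \ref{lem-kernel}.

The pairs $U=(U_1,U_2)\in\Cc^{(k+L)\times2L}\times\Cc^{k\times2L}$, with the Frobenius norm, form a real Hilbert space of dimension $4L(2k+L)\le n$. Define
\[
BU=\frac{\gamma}{2\sqrt k}\,(\eta U_1-H^*U_2,\ HU_1+\eta U_2),
\]
and extend $B$ by the identity to dimension $n$. Let $G$ be an independent standard complex Gaussian $(k+L)\times2L$ matrix, and put
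\[
x=\frac\gamma{2L}\,(R_\eta G,\ -\eta^{-1}HR_\eta G).
\]
Then $Bx$ is a known multiple of $(G,0)$. Every linear functional of $B$ is a known constant plus the real part of a complex-linear functional of $H$. We can therefore draw $G$ and run the algorithm by evaluating functionals of $H$. We abort it, with $\hat x=0$, if it asks for more than $k^2/24$ of them. Let $Y$ be the first component of $2L\hat x/\gamma$, and let $Q$ project onto the span of the columns of $Y$. Since $2Lk\le k^2/24$, Lemma \ref{lem-kernel} applies to $Q$.

Call $H$ \emph{good} if $\|H\|\le\sqrt k/\gamma$ and $\Theta\le k/(\gamma L)$. By \eqref{facts}, this fails with probability at most $5\gamma$. Fix a good $H$, and let $\Ee'$ be the expectation over the remaining randomness. On the space of pairs, $B$ is the sum of $\gamma\eta/(2\sqrt k)$ times the identity and a skew-adjoint operator of norm at most $\frac12$. Hence $\|B\|\le1$ and $\|B^{-1}\|\le2s/\gamma^2\le\kappa$. Further, $0\le R_\eta-\Pi\le I$ and $\tr(R_\eta-\Pi)\le\eta^2\Theta\le\gamma L$. This gives
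\[
\Ee'\|x\|^2=\frac{\gamma^2}{4L^2}\,\Ee'\tr(G^*R_\eta G)\le\gamma^2,\qquad\Ee'\|(R_\eta-\Pi)G\|_F^2\le2\gamma L^2 .
\]
Let ${\cal E}$ be the event that $\|x\|\le1$ and the run is not aborted. By Markov's inequality, its complement has conditional probability at most $\gamma^2+\gamma$. The accuracy of the algorithm implies
\[
\big(\Ee'\,1_{\cal E}\|Y-\Pi G\|_F^2\big)^{1/2}\le2L\epsilon_0/\gamma+L\sqrt{2\gamma}\le4L\sqrt\gamma .
\]

In a basis of the kernel, $\Pi G$ is a standard Gaussian $L\times2L$ matrix. Its pseudoinverse thus satisfies $\Pi G(\Pi G)^+=\Pi$ and, by \eqref{facts}, $\Ee'\|(\Pi G)^+\|_F^2=1$. Since $(I-Q)Y=0$, we have
\[
(I-Q)\Pi=(I-Q)(\Pi G-Y)(\Pi G)^+ .
\]
The matrix on the left has rank at most $L$ and norm at most $1$. So $\|(I-Q)\Pi\|_F^2$ is bounded by $L$. It is also bounded by the nuclear norm, and hence by $\|\Pi G-Y\|_F\|(\Pi G)^+\|_F$. The Cauchy--Schwarz inequality gives
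\[
\Ee'\|(I-Q)\Pi\|_F^2\le4L\sqrt\gamma+L(\gamma+\gamma^2)\le6L\sqrt\gamma .
\]
For the matrices $H$ that are not good we use the bound $L$, H\"older's inequality and \eqref{facts}. Altogether,
\[
\Ee\big[\Theta\|(I-Q)\Pi\|_F^2\big]\le\big(6\sqrt\gamma+2^{2/3}(5\gamma)^{1/3}\big)k<0.19\,k,
\]
in contradiction to Lemma \ref{lem-kernel}. \qed

\subsection{Optimality of the algorithm}

\begin{theorem}\label{thm-low}
Let $r,C>0$, $0\le a\le\mu\le b<\infty$ and $\mu>0$. There are $c,\delta_0>0$, depending only on these parameters, such that for $\delta\le\delta_0$ every randomized algorithm that is order optimal on $[a,b]$ with constant $C$ satisfies
\[
\cost_\mu\ge c\Big(\delta^{-\frac2{(r+1)(\mu+1)}}+\delta^{-\frac1{r(\mu+1)}}+\delta^{-\frac b{r(b+1)}}\Big).
\]
If the algorithm is deterministic and $a>0$, then also $\cost_\mu\ge c\,\delta^{-\frac1{r(a+1)}}$. Both statements remain true if error and cost are considered only for exact data $f_\delta=Ax^\dag$.
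\end{theorem}

{\bf Proof.}
It suffices to prove each term separately. Let $D_n=\sum_{j>n}j^{-r}(\cdot,e_j)e_j$. Adding this known tail ensures that all operators below have non-closed range.

\emph{The first two terms.} For $B$ and $x$ as in Lemma \ref{lem-system}, acting in $P_nX$, put
\[
A=n^{-r}BP_n+D_n,\qquad x^\dag=(n^r\kappa)^{-\mu}x .
\]
Then $A\in{\cal H}^r$. The singular values of $n^{-r}B$ are at least $(n^r\kappa)^{-1}$, so $x^\dag\in M_\mu(A)$. The exact right-hand side is a known multiple of $Bx$. By \eqref{opt}, the vector $(n^r\kappa)^\mu P_n\hat x$ approximates $x$ as required in Lemma \ref{lem-system}, provided that
\[
n^r\kappa\le\Delta:=(\epsilon_0/C)^{1/\mu}\delta^{-\frac1{\mu+1}} .
\]
For small $\delta$ we may take $\kappa=n=\lfloor\Delta^{1/(r+1)}\rfloor$. We may also take $\kappa=\kappa_0$ and $n=\lfloor(\Delta/\kappa_0)^{1/r}\rfloor$. The bound $c_0n\kappa$ gives the first and the second term, respectively.

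\emph{The third term.} For $w\in{\rm span}\{e_2,\dots,e_{n+1}\}$ put
\[
A=\tfrac12(\cdot,e_1+w)e_1+D_{n+1},\qquad x^\dag=2^{-b}\frac{e_1+w}{1+\|w\|^2}.
\]
The right-hand side $Ax^\dag=2^{-b-1}e_1$ does not depend on $w$, so every functional of the data is affine in $w$. If $\|w\|\le n^{-r}$, then $A\in{\cal H}^r$. Since $e_1+w$ is an eigenvector of $|A|$ with eigenvalue at least $\frac12$, we have $x^\dag\in M_b(A)\subset M_\mu(A)$. Also, $\|2^bx^\dag-e_1-w\|\le\|w\|^2$.

Let $w=n^{-r}\xi/(4\sqrt n)$ with a real standard Gaussian vector $\xi$, and suppose that $\cost_\mu\le n/32$. We apply Markov's inequality three times. With probability at least $13/16$ we have $\|w\|\le n^{-r}$, at most $n/2$ functionals are used, and $\hat w=2^b\hat x-e_1$ satisfies
\[
\|\hat w-w\|\le2^{b+2}C\delta^{\frac b{b+1}}+n^{-2r}.
\]
Choose $n=\lfloor(2^{b+6}C\delta^{b/(b+1)})^{-1/r}\rfloor$. For small $\delta$ the right-hand side is then at most $n^{-r}/8$, so $\xi$ has been located to within $\sqrt n/2$. But after at most $n/2$ functionals, $\xi$ is still conditionally standard Gaussian in a subspace of dimension at least $n/2$. Among balls of a given radius, the centered one has the largest Gaussian measure. So the probability in question is at most $\mathbb P(\chi^2_{\lceil n/2\rceil}\le n/4)$, which tends to zero. Hence $\cost_\mu>n/32$ for small $\delta$.

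\emph{Deterministic algorithms.} Let $n$ be the largest integer with $n^{-ra}>C\delta^{a/(a+1)}$. Run the algorithm on $A=n^{-r}P_n+D_n$ with $x^\dag=0$ and $f_\delta=0$, which is a problem of smoothness $\mu$. If it uses fewer than $n$ functionals, they all vanish on the pair $(0,w)$ for some unit vector $w\in P_nX$. The run is then the same for the exact data of both solutions $\pm n^{-ra}w\in M_a(A)$. For one of them the error is at least $n^{-ra}$, which contradicts \eqref{opt}. \qed

\medskip
Theorems \ref{thm-err}--\ref{thm-low} prove \eqref{det} and \eqref{ran}. If $a=0$, the deterministic part of Theorem \ref{thm-low} applies to every interval $[a',b]$ with $0<a'\le\mu$. So the exponent $1/r$ in Theorem \ref{thm-cost} cannot be lowered. For $r=1$ we do not know whether the factor $\log^2$ in \eqref{W} is needed.

For known smoothness, the result can be restated in terms of the best accuracy that $N$ functionals allow.

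\begin{corollary}
Let $r,\mu>0$ and $r\ne1$. For $N\ge1$ and $0<\delta<1$, the least worst-case root mean square error on problems of smoothness $\mu$, among algorithms with $\cost_\mu\le N$, has the order
\[
\delta^{\frac\mu{\mu+1}}+N^{-\min\{r\mu,\;r,\;(r+1)\mu/2\}} .
\]
This holds for deterministic and for randomized algorithms, with constants that depend only on $r$ and $\mu$.
\end{corollary}

{\bf Proof.}
Let $a=b=\mu$ and $\theta=\max\{1/r,\mu/r,2/(r+1)\}$. For the upper bound, run the deterministic Algorithm \ref{alg} with the noise level $\max\{\delta,(C'/N)^{(\mu+1)/\theta}\}$ and a large constant $C'$. If this level is at least $1$, return $0$.

Theorem \ref{thm-low} uses only exact data, so it may be applied with any small noise level. With $C=1$ and the level $(c'/N)^{(\mu+1)/\theta}$ for a small constant $c'$, it shows that the error exceeds $(c'/N)^{\mu/\theta}$. Finally, take $A=\delta^{1/(\mu+1)}P_1+D_1$. The data $f_\delta=0$ are compatible with both solutions $\pm\delta^{\mu/(\mu+1)}e_1$, which gives the first term. \qed

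\section{Examples and comparison with Galerkin information}

The following simple example shows that the gain over \eqref{old} cannot be obtained in full by a better discretization domain. Consider a deterministic algorithm that satisfies \eqref{opt} for one value of $\mu$. Suppose that it reads $A$ only through coefficients $(Ae_i,e_j)$, which it may choose adaptively. Put
\[
\sigma=n^{-r}/4,\qquad u=n^{-1/2}(e_1+\dots+e_n),\qquad A=2\sigma P_n+D_n,\qquad x^\dag=\tfrac12\sigma^\mu u,
\]
and take exact data. Assume that at most $n^2/2$ coefficients are read. Let $F$ be the $n\times n$ matrix with entry $1/n$ at the unread positions and $0$ elsewhere. Then $\|F\|\le1$ and $\|Fu\|\ge(Fu,u)\ge\frac12$. The operator $A+\sigma F\in{\cal H}^r$ and the solution $\frac12\sigma^\mu(I+F/2)^{-1}u\in M_\mu(A+\sigma F)$ produce the same run. The two solutions are at least $\sigma^\mu/12$ apart. For small $\delta$, this contradicts \eqref{opt} when $n$ is a small multiple of $\delta^{-1/(r(\mu+1))}$. So such an algorithm needs at least
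\[
c\,\delta^{-\frac2{r(\mu+1)}}
\]
coefficients. For every $r>0$ and every known $\mu<2$, Theorem \ref{thm-cost} gives a strictly smaller exponent.

As a numerical illustration we take the parameters of the tests in \cite{ES}: $r=2$, the range $0<\mu\le2$, and the values $\mu=1/4$ and $\mu=5/4$. Table \ref{tab} lists the resulting exponents. They are worst-case values over ${\cal H}^2$ and not the outcome of experiments. By Theorem \ref{thm-low}, the exponents in the last three rows are optimal.

\begin{table}[ht]
\centering
\caption{Exponent of $1/\delta$ in the number of inner products for $r=2$.}\label{tab}
\medskip
\begin{tabular}{|l|cc|}\hline
 & $\mu=1/4$ & $\mu=5/4$\\ \hline
Adaptive hyperbolic cross, bound \eqref{old} & $9/10$ & $13/18$\\
Algorithm \ref{alg}, deterministic, $\mu\in(0,2]$ unknown & $8/15$ & $1/2$\\
Algorithm \ref{alg}, randomized, $\mu\in(0,2]$ unknown & $8/15$ & $1/3$\\
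Algorithm \ref{alg}, $\mu$ known & $8/15$ & $8/27$\\ \hline
\end{tabular}
\end{table}

\end{document}
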